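# On minimally nonideal clutters and their circulant cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Lehman, the smallest edges of a nondegenerate minimally nonideal (mni) clutter form a regular square matrix, called its core. Besides the odd holes, only ten consecutive ones circulants are mni. We show that, nevertheless, the circulant $\mathscr C_n^k$, $2\le k\le n-1$, is the core of an mni clutter exactly when $k$ divides $n+1$. Hence there are mni clutters with any minimum edge size $r\ge2$ and any covering number $s\ge2$, and infinitely many have a cubic core. We then prove a rounding property of all cores, and obtain infinitely many thin Lehman matrices that are not cores. Finally, we show that the finiteness of the circulant list does not depend on circulant structure: for each $r\ge3$, only finitely many square mni matrices have $r$ ones per row.

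*Keywords:* Minimally nonideal clutter; Circulant clutter; Lehman matrix; Set covering polyhedron

## 1. Introduction

A basic question in polyhedral combinatorics is to decide for which clutters $\mathscr C=(V,E)$ the polyhedron
$$P_{\rm c}(\mathscr C)=\{x\in\mathbb R^V: x\ge\mathbf 0,\ x(F)\ge1\text{ for all }F\in E\}$$
is integral. Such clutters are *ideal*. Idealness is preserved by deletion and contraction, so one would like to know the *minimally nonideal* (mni) clutters, that is, the nonideal clutters whose proper minors are all ideal.

A *transversal* is a set meeting every edge, and the least size of a transversal is the *covering number*. The clutters with edges $\{1,\dots,n-1\},\{0,1\},\dots,\{0,n-1\}$, $n\ge4$, are mni, and we call them *degenerate*. The others obey the following theorem of Lehman [12], which we state together with a result of Bridges and Ryser [5] (see [7, Chapter 4]).

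**Theorem 1.1.** *Let $\mathscr C$ be a nondegenerate mni clutter with $n$ vertices, minimum edge size $r$ and covering number $s$. Then $\mathscr C$ has exactly $n$ edges $A_1,\dots,A_n$ of size $r$, and exactly $n$ transversals $B_1,\dots,B_n$ of size $s$. Their incidence matrices $A$ and $B$ have all line sums equal to $r\ge2$ and $s\ge2$, respectively, and with a suitable numbering*
$$AB^{T}=B^{T}A=J+dI,\qquad d=rs-n\ge1. \tag{1.1}$$
*Moreover, $\frac1r\mathbf 1$ is the only fractional vertex of $P_{\rm c}(\mathscr C)$.*

The edges $A_i$ form the *core* of $\mathscr C$, and we call the other edges *extra*. Regular 0–1 matrices satisfying (1.1) are *Lehman matrices*, and they are *thin* if $d=1$. Theorem 1.1 leaves two problems: which Lehman matrices are cores, and which are mni by themselves?

The standard examples come from the circulant clutters $\mathscr C_n^k$, whose edges are the sets of $k$ consecutive elements of $\mathbb Z_n$. For these, Cornuéjols and Novick [9] solved the second problem.

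**Theorem 1.2.** *The mni circulant clutters are $\mathscr C_n^2$ for odd $n$, and*
$$\mathscr C_5^3,\ \mathscr C_8^3,\ \mathscr C_{11}^3,\ \mathscr C_{14}^3,\ \mathscr C_{17}^3,\ \mathscr C_7^4,\ \mathscr C_{11}^4,\ \mathscr C_9^5,\ \mathscr C_{11}^6,\ \mathscr C_{13}^7 .$$

Aguilera [1] derived this list from an arithmetic description of all the vertices of $P_{\rm c}(\mathscr C_n^k)$. Our starting point is to ask whether the unwanted fractional vertices can all be cut off by extra edges, without creating new ones.

Cornuéjols and Novick conjectured that every large nondegenerate mni clutter has core $\mathscr C_n^2$ or $\mathscr C_n^{(n+1)/2}$. Infinite families with extra edges over such cores appear in [9] and [2], and Lütolf and Margot [13] found further small examples by computer. Wang [17] disproved the conjecture by constructing, for each $r\ge3$, a square mni matrix with $r$ ones per row. To our knowledge, no $r\ge3$ was known to be the minimum edge size of infinitely many mni clutters. Mayhew, Pivotto and Royle [14] asked whether $r=3$ is such a value, and conjectured that square examples with $r=3$ have order at most 17. Cornuéjols, Guenin and Tunçel [8] asked whether every thin Lehman matrix is a core.

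In Section 2 we introduce coordinates adapted to (1.1). In Section 3 we solve the first problem for the clutters $\mathscr C_n^k$, $2\le k\le n-1$: **$\mathscr C_n^k$ is a core if and only if $k$ divides $n+1$** (Theorem 3.1). The construction is explicit. It shows that every pair $r,s\ge2$ occurs in Theorem 1.1, and answers the question in [14] affirmatively.

In Section 4 we prove a rounding property that every core must have (Theorem 4.2), and Section 5 gives two applications. In Section 5.1 we exhibit **infinitely many thin Lehman matrices that are not cores**, which answers the question in [8] negatively. In Section 5.2 we prove that **for each $r\ge3$ only finitely many square mni matrices have $r$ ones per row** (Theorem 5.2). This is the finiteness in Theorem 1.2, for fixed $r$ and with no assumption of symmetry. It proves the conjecture in [14] up to the value of the constant. Our bound comes from Ramsey theory, and we do not obtain the value 17.

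We write $\chi^F$ for the incidence vector of $F$, $x(F)$ for $\sum_{v\in F}x_v$, and $[r]$ for $\{1,\dots,r\}$. The cyclic interval $\{a,\dots,b-1\}$ of $\mathbb Z_n$ is denoted by $[a,b)_n$.

## 2. Coordinates for Lehman matrices

Let $A$ and $B$ satisfy (1.1), with rows $A_i$ and $B_i$. The *star* of $v\in V$ is $N(v)=\{i:v\in A_i\}$. Equation (1.1) says two things:

- $|A_i\cap B_j|$ equals $d+1$ if $i=j$, and $1$ otherwise.
- The $r$ sets $B_i$, $i\in N(v)$, cover $v$ exactly $d+1$ times and every other vertex exactly once.

In particular $d<r$, and $A$ and $B$ are nonsingular. For $x\in\mathbb R^V$ and $F\subset V$, put
$$\lambda_i=\frac{x(A_i)-1}{d},\qquad u=\frac{x(V)-s}{d},\qquad e_i(F)=|F\cap B_i|-1 .$$

**Lemma 2.1.** *We have*
$$x=\sum_i\lambda_i\chi^{B_i}-u\mathbf 1,\qquad \sum_i\lambda_i=1+ru, \tag{2.1}$$
*and every $(\lambda,u)$ satisfying the second equation comes from the point $x$ given by the first. Furthermore,*
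$$x(F)=1+\sum_i\lambda_ie_i(F)-u(|F|-r), \tag{2.2}$$
$$\sum_{i\in N(v)}e_i(F)=|F|-r+d\,\chi^F_v . \tag{2.3}$$

**Proof.** By (1.1), $dB^T\lambda=x(V)\mathbf 1+dx-s\mathbf 1$. Also $d\sum\lambda_i=rx(V)-n=d(1+ru)$. This gives (2.1). For the converse, multiply the first equation of (2.1) by $A$ and by $\mathbf 1^T$. Summing (2.1) over $F$ gives (2.2), and (2.3) follows from the covering property of stars. □

The projective map $x\mapsto\lambda/u$ plays here a role like that of Shepherd's transformation [15] in [1].

## 3. Minimally nonideal clutters with a circulant core

Let $r,s\ge2$, $n=rs-1$ and $V=\mathbb Z_n$, and define
$$A_i=\{i,\,i-s,\dots,\,i-(r-1)s\},\qquad B_i=[i,i+s)_n .$$
Since $rs\equiv1\pmod n$, multiplication by $r$ turns the sets $A_i$ into the edges of $\mathscr C_n^r$.

The *gaps* of a nonempty subset of $\mathbb Z_n$ are the cyclic distances from each of its elements to the next. They add up to $n$, and the set meets every $B_i$ if and only if all its gaps are at most $s$. The set $A_i$ has one gap $s-1$, from $i$ to $i+s-1$, and its other gaps equal $s$. Hence (1.1) holds with $d=1$.

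Let $\mathscr M_{r,s}$ be the clutter whose edges are the minimal members of
$$\{A_i:i\in\mathbb Z_n\}\ \cup\ \{T\subset\mathbb Z_n:\ 0\in T\text{ and all gaps of $T$ are at most }s\}.$$
A set with all gaps at most $s$ has at least $r$ elements, with equality only for the sets $A_i$. So these are the smallest edges of $\mathscr M_{r,s}$. Each $B_i$ is a transversal.

**Theorem 3.1.** *For all $r,s\ge2$, the clutter $\mathscr M_{r,s}$ is mni, with covering number $s$ and core isomorphic to $\mathscr C_{rs-1}^r$. Consequently, for $2\le k\le n-1$, the clutter $\mathscr C_n^k$ is the core of an mni clutter if and only if $k$ divides $n+1$.*

The key step is the following inequality.

**Lemma 3.2.** *Let $x\in P_{\rm c}(\mathscr M_{r,s})$ have $u\ge0$. Then, for every $T$ with $0\in T$,*
$$f(T):=x(T)+\sum_{i:\,B_i\cap T=\emptyset}\lambda_i\ \ge\ 1 .$$

**Proof.** We have $\lambda\ge\mathbf 0$ and, by (2.1),
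$$f(T)=\sum_i\lambda_i\max\{1,|B_i\cap T|\}-u|T| . \tag{3.1}$$
If $|T|\le r$, this is at least $1+ru-u|T|\ge1$.

Suppose $|T|=k>r$. Write $T$ as $0=t_0<\dots<t_{k-1}$, and let $t_k=n$ and $g_a=t_a-t_{a-1}$. We use induction on $\sum_a\max\{g_a-s,0\}$. If no gap exceeds $s$, then $T$ contains an edge, and $f(T)=x(T)\ge1$.

Otherwise, since $n<ks$, some gap is smaller than $s$. So there are $a<b$ such that one of $g_a,g_b$ is larger than $s$, the other is smaller than $s$, and all gaps between them equal $s$. Move each of $t_a,\dots,t_{b-1}$ one step towards the large gap. The new set has $k$ elements, contains $0$, and has a smaller induction parameter. It remains to check that $f$ does not increase.

Suppose $g_a>s$, the other case being its mirror image. Moving $p$ to $p-1$ adds a point to $B_{p-s}$ and removes one from $B_p$. The moved points are spaced by $s$, so these changes telescope: $B_{t_a-s}$ gains a point and $B_{t_{b-1}}$ loses one. But $B_{t_a-s}$ was disjoint from $T$, because $g_a>s$. Hence no maximum in (3.1) increases. □

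**Proof of Theorem 3.1.** Let $P=P_{\rm c}(\mathscr M_{r,s})$. The point $\frac1r\mathbf 1$ is a vertex of $P$, since $A$ is nonsingular. We show that every other vertex $x$ is integral. Note that $x\le\mathbf 1$.

If $u\le0$, then (2.1) expresses $x$ as a convex combination of the points $\chi^{B_i}\in P$ and $\frac1r\mathbf 1$, the last with coefficient $-ru$. So $x$ is one of these points.

Let $u>0$, and consider the linear program
$$\max\Big\{\sum_i\mu_i:\ \ \mathbf 0\le\mu\le\lambda,\quad \sum_i\mu_i\chi^{B_i}\le x,\quad \mu_i=0\text{ if }0\in B_i\Big\}.$$
The sets $B_i$ avoiding $0$ are intervals of $\{1,\dots,n-1\}$. The constraint matrix is therefore totally unimodular, and the dual has a 0–1 optimal solution. Such a solution chooses a set of nonzero vertices, pays $x_v$ for each of them, and pays $\lambda_i$ for each of these intervals that it misses. Thus the optimal value is $\min_{T\ni0}f(T)-x_0$, which is at least $1-x_0$ by Lemma 3.2.

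Choose a feasible $\mu$ with $\sum\mu_i=1-x_0$, and put $z=x-\sum\mu_i\chi^{B_i}$. Then $z\ge\mathbf 0$ and $z_0=x_0$, and for every $j$,
$$z(A_j)=(1+\lambda_j)-(1-x_0)-\mu_j\ \ge\ x_0 .$$
If $x_0=0$, then $x$ dominates a convex combination of the $\chi^{B_i}$. If $x_0>0$, then $z/x_0$ belongs to
$$P'=\{y\ge\mathbf 0:\ y_0=1,\ \ y(A_j)\ge1\text{ whenever }0\notin A_j\}.$$
After multiplication by $r$, the sets $A_j$ avoiding $0$ are intervals of $\{1,\dots,n-1\}$, so $P'$ is integral. Also $P'\subset P$, since all the remaining edges contain $0$. In both cases $x$ lies in the convex hull of the integer points of $P$. Being a vertex, $x$ is integral.

Now let $v\in V$. The polyhedron of the contraction $\mathscr M_{r,s}/v$ is the face $x_v=0$ of $P$, which is integral. The polyhedron of the deletion $\mathscr M_{r,s}\setminus v$ is the projection of $P$ along the coordinate $v$, so its vertices are images of vertices of $P$. The image of $\frac1r\mathbf 1$ is not a vertex, because it satisfies only $n-r<n-1$ of the defining inequalities with equality. Hence both minors are ideal, and $\mathscr M_{r,s}$ is mni. Its covering number is $s$, since every transversal has at least $n/r>s-1$ elements.

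Finally, suppose $\mathscr C_n^k$ is a core. Two consecutive edges differ by the exchange of one vertex, so their intersections with a given $B_i$ differ in size by at most one. Therefore $d=1$, and $k$ divides $n+1$. □

**Corollary 3.3.** *For each $r\ge2$ there are infinitely many mni clutters with minimum edge size $r$ and all edges of size at most $2r-1$.*

**Proof.** Consider an extra edge of $\mathscr M_{r,s}$ with $k$ elements. By minimality, the two gaps next to each nonzero element add up to more than $s$. Hence $\lfloor k/2\rfloor(s+1)\le rs-1$, and so $k\le 2r-1$. □

**Example 3.4.** The clutter $\mathscr M_{2,5}$ is the odd hole $\mathscr C_9^2$ with the single extra edge $\{0,3,6\}$, a known example [9]. The clutters $\mathscr M_{3,s}$ have cubic cores, and their extra edges have four or five elements.

## 4. Covers by minimum transversals

In this section and the next, $\mathscr C$ is a nondegenerate mni clutter, with the notation of Theorem 1.1.

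A set $I$ of indices is a *cover* if $\bigcup_{i\in I}B_i=V$. The *multiplicity* of a vertex is the number of these sets that contain it. A cover $I$ is *strong* if every extra edge $F$ has $e_i(F)>0$ for some $i\in I$. Note that $e_i(F)\ge0$ for all edges $F$ and all $i$.

**Lemma 4.1.** *Let $I$ be an inclusionwise minimal strong cover that contains no star. Then $t=|I|-r$ is a positive divisor of $d$, and every multiplicity is $1$ or $t+1$.*

**Proof.** Let $\Phi$ be the face of $P_{\rm c}(\mathscr C)$ on which $\lambda_j=0$ for all $j\notin I$. Since $I$ contains no star, each vertex of $\mathscr C$ lies in some $A_j$ with $j\notin I$. So $\Phi$ is bounded.

Take a small $u>0$, and set $\lambda_i=(1+ru)/|I|$ for $i\in I$ and $\lambda_j=0$ otherwise. As $I$ is a strong cover, (2.1) and (2.2) show that the resulting point lies in $\Phi$. Hence $\Phi$ has a vertex $x$ with $u>0$. This vertex is not $\frac1r\mathbf 1$, so it is the incidence vector of a minimal transversal with $s+du>s$ elements. We claim that its coordinates satisfy $\lambda_i=u$ for all $i\in I$.

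The support of $x$ does not contain the smaller transversal $B_i$, so $x_v=0$ for some $v\in B_i$. By (2.1), $\lambda_i\le u$.

For the reverse inequality, the minimality of $I$ leaves two possibilities.

- Some vertex $w$ lies in $B_i$ and in no other $B_j$, $j\in I$. Then $0\le x_w=\lambda_i-u$.
- Some extra edge $F$ has $e_j(F)=0$ for all $j\in I-\{i\}$. Then (2.2) gives $\lambda_ie_i(F)\ge u(|F|-r)>0$. Applying (2.3) to a vertex of $A_i-F$ gives $e_i(F)\le|F|-r$. Again $\lambda_i\ge u$.

This proves the claim. Now $u|I|=1+ru$, so $u=1/t$, and $d/t=du$ is a positive integer. By (2.1), the multiplicity of $w$ is $1+tx_w$. □

**Theorem 4.2.** *Let $R$ be a set of indices such that every vertex lies in more than $|R|/(r+1)$ of the sets $B_i$, $i\in R$. Then $R$ contains a cover of size at most $r+d$.*

**Proof.** An extra edge $F$ has at least $r+1$ vertices, so $\sum_{i\in R}|F\cap B_i|>|R|$. Thus $R$ is a strong cover. A minimal strong cover inside $R$ either contains a star, which is a cover of size $r$, or satisfies the hypothesis of Lemma 4.1. □

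The conclusion concerns only the matrix $B$, so it is a necessary condition for $A$ to be a core.

## 5. Applications

### 5.1. Thin Lehman matrices that are not cores

The following matrices are covering analogues of the designs of Chvátal, Graham, Perold and Whitesides [6]. Circulant thin Lehman matrices of this kind are studied in [16].

**Theorem 5.1.** *Let $q\ge90$ be even and $n=q^2-1$. The translates of $S=\{0,1,q,q+1\}$ in $\mathbb Z_n$ form a thin Lehman matrix that is not the core of any mni clutter.*

**Proof.** Let $H=\{p_0+qp_1:0\le p_0,p_1<q/2\}$. The sums in $S+2H$ give each of the integers $0,\dots,n$ once. So $A_i=i-S$ and $B_i=i+2H$ satisfy (1.1) with $r=4$ and $d=1$, and $-S$ is a translate of $S$. No other pair $(B',d')$ is possible: solving (1.1) gives $B'=\frac14J+d'(B-\frac14J)$, which forces $d'=1$.

Multiplying by $2^{-1}$ in $\mathbb Z_n$, it suffices to show that the translates of $H$ violate Theorem 4.2. Define a homomorphism $\varphi:\mathbb Z_n\to(\mathbb R/\mathbb Z)^2$ by $\varphi(p)=(p/n,\,qp/n)$. Multiplication by $q$ exchanges the two base-$q$ digits of $p=p_0+qp_1$. It follows that
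$$H=\varphi^{-1}\big([0,\tfrac12)^2\big),\qquad \varphi(p)\in\Big[\frac{p_1}q,\frac{p_1+1}q\Big]\times\Big[\frac{p_0}q,\frac{p_0+1}q\Big].$$
In particular, every point of the torus is within $\eta=1/q$ of the image of $\varphi$ in the maximum norm.

For each of the 121 points $g\in(\frac1{11}\mathbb Z/\mathbb Z)^2$, choose $i_g$ with $\varphi(i_g)$ within $\eta$ of $g$. Then $i_g+H$ contains the preimage of $g+[\eta,\frac12-\eta)^2$. Since $\frac12-2\eta\ge\frac5{11}$, every vertex lies in at least $25>121/5$ of these translates.

Suppose five of them covered $\mathbb Z_n$. Then five of the squares $g+[-2\eta,\frac12+2\eta]^2$ would cover the torus. Their side is $\ell=\frac12+4\eta<\frac6{11}$. Two arcs of length $\ell$ whose initial points differ by a multiple of $\frac1{11}$ cannot cover a circle. So every horizontal circle meets at least three of the squares. This gives $5\ell\ge3$, which is false. □

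### 5.2. Square mni matrices

**Theorem 5.2.** *For every $r\ge3$ there is $n_r$ such that every mni clutter with $n\ge n_r$ vertices and minimum edge size $r$ has more than $\frac12\log_rn$ extra edges. In particular, only finitely many square mni matrices have $r$ ones per row.*

We argue by contradiction. We first find a long sequence of stars along which the sets $B_i$ behave like the intervals of Section 3. We then build a cover that Lemma 4.1 forbids.

**Assumption 5.3.** The integer $r\ge3$ is fixed, $n$ is sufficiently large, and $\mathscr C$ has at most $\frac12\log_rn$ extra edges. All constants, including those in $O(\cdot)$, depend only on $r$. We put $L=\lceil r\ln n\rceil$.

We use two known results. The first is due to Erdős [11].

**(E)** A $k$-partite $k$-uniform hypergraph with parts of size $m$ and no complete $k$-partite subhypergraph with parts of size two has $O_k(m^{k-2^{1-k}})$ edges.

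For the second, the *shape* of a set of leaves in a rooted plane binary tree is the plane binary tree they span, after suppressing nodes with one child. The following is the Ramsey theorem for trees, which goes back to Deuber [10]. It is obtained by applying [4] once for each shape.

**(R)** Given $k$, $q$ and $D'$, there is $D$ with this property. For every $q$-coloring of the sets of at most $k$ leaves of the complete binary tree of depth $D$, some set of leaves has the shape of the complete tree of depth $D'$, and the colors of its subsets depend only on their shapes.

#### Sites and colors

Write $A_1=\{o_1,\dots,o_r\}$. If $y\notin A_1$, each set $B_i$, $i\in N(y)$, contains exactly one $o_c$, and each $o_c$ lies in exactly one of these sets. Denote that set by $B_y^c$, and identify its index with the pair $(y,c)$. A vertex $w\ne y$ lies in exactly one $B_y^c$, and we call $c$ the *color of $w$ at $y$*. The vertex $y$ lies in at least two of these sets and has no color at $y$.

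By (2.3), for every extra edge $F$ and every $y\notin A_1$, there is $c$ with $|F\cap B_y^c|\ge2$. The pigeonhole principle and a greedy choice give a set $X\subset V-A_1$, with $|X|\ge(n-r)/(r^4\sqrt n)$, such that:

- for each extra edge $F$, one value of $c$ works for all $y\in X$;
- core edges through distinct elements of $X$ are disjoint.

We call the elements of $X$ *sites*. From now on, all covers are subsets of $X\times[r]$ that do not contain all $r$ pairs at any site. By the second property, they contain no star. A word $c_1\dots c_k$ *covers at* distinct sites $y_1,\dots,y_k$ if the pairs $(y_l,c_l)$ form a cover.

**Lemma 5.4.**

(i) *A minimal cover has size $r+t$ with $1\le t<r$, and its multiplicities are $1$ or $t+1$. It uses every color, and exactly one color more than once.*

(ii) *A cover of size $r+1$ has multiplicities $1$ or $2$.*

(iii) *If two minimal covers differ by the exchange of one pair, they have size $r+1$.*

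(iv) *Among any $L$ sites there is a minimal cover that uses each site at most once.*

**Proof.** The multiplicity of $o_c$ is the number of times the color $c$ is used. So every cover uses all colors, and is strong by the choice of $X$. Lemma 4.1 now gives (i), and (ii) follows.

In (iii), the rows of $B$ are distinct, so the exchange alters some multiplicity by exactly one. Hence $t=1$.

For (iv), choose a random color at each site. The expected number of uncovered vertices is at most $n(1-1/r)^L<1$. □

#### Separating the sites

Put $h_0=2r^2$.

**Lemma 5.5.** *There is $M=L^{O(1)}$, $M>h_0$, such that for each color $c$, any $M$ sites include a site $z$ and a set $T\not\ni z$ with $|T|\le h_0$ and $\bigcap_{y\in T}B_y^c\subset B_z^c$.*

**Proof.** Let $S$ be a set of $M_0$ sites, where $M_0$ is a sufficiently large power of $L$. Average Lemma 5.4(iv) over the $L$-subsets of $S$. Some word $c_1\dots c_k$, $k<2r$, then gives a minimal cover at a fraction $L^{-O(1)}$ of the tuples in $S^k$, with an exponent independent of $M_0$. By (E), there are disjoint two-element sets $Y_1,\dots,Y_k\subset S$ such that the word gives a minimal cover at every tuple in $Y_1\times\dots\times Y_k$. By Lemma 5.4(iii), $k=r+1$.

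Fix a color $e\ne c$. If $c$ occurs once in the word, choose $l$ with $c_l=c$. Otherwise choose $l$ with $c_l=e$. Take $z\in Y_l$, and let $T$ be the union of the other sets $Y_j$. We claim that
$$B_z^e\cap\bigcap_{y\in T}B_y^c\ \subset\ B_z^c. \tag{5.1}$$
Let $w$ belong to the left side, and choose a site different from $w$ in each $Y_j$, $j\ne l$. The color of $w$ at these sites is $c$. In the first case, only $B_z^c$ can cover $w$. In the second, $w$ has multiplicity three, which is impossible. This proves (5.1).

Now take any $M=rM_0$ sites. For each $e\ne c$, all but fewer than $M_0$ of them satisfy (5.1) with some set $T$ of $2r$ of the others. So one site $z$ does so for every $e\ne c$. The union of the corresponding sets $T$ is as required, since the sets $B_z^e$, $e\in[r]$, cover $V$. □

The next lemma uses a counting argument in the manner of the selection lemmas of convex geometry (see [3]).

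**Lemma 5.6.** *Let $Y,Y'$ be nonempty sets of sites, $U\subset V$, and $c,c'$ colors. Suppose that $U\subset B_y^c\cup B_{y'}^{c'}$ holds for a fraction at least $\rho=L^{-O(1)}$ of the pairs in $Y\times Y'$. Then it holds on all of some $Z\times Z'\subset Y\times Y'$ with $|Z|\ge L^{-O(1)}|Y|$ and $|Z'|\ge L^{-O(1)}|Y'|$.*

**Proof.** For $T\in Y^{h_0}$, let $[T]$ be the set of $z\in Y$ with $\bigcap_{y\in T}B_y^c\subset B_z^c$. For $y'\in Y'$, let
$$S(y')=\{y\in Y:\ U-B_{y'}^{c'}\subset B_y^c\}.$$
If the entries of $T$ lie in $S(y')$, then $[T]\subset S(y')$. At least $\rho|Y'|/2$ sites $y'$ have $|S(y')|\ge\rho|Y|/2$. Let $S$ be one of these sets $S(y')$.

Draw $M$ elements of $S$ independently and uniformly. Either two coincide or Lemma 5.5 applies. In both cases, some $h_0+1$ of the draws form a pair $(T,z)$ with $z\in[T]$. By the union bound, $S^{h_0}\times S$ contains at least
$$(|S|/M)^{h_0+1}\ge2\eta|Y|^{h_0+1}$$
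such pairs, where $2\eta=(\rho/2M)^{h_0+1}$.

Call $T$ *heavy* if $|[T]|\ge\eta|Y|$. The tuples that are not heavy account for at most $\eta|Y|^{h_0+1}$ pairs. So $S^{h_0}$ contains at least $\eta|Y|^{h_0}$ heavy tuples. By averaging, one heavy $T$ has its entries in $S(y')$ for at least $\eta\rho|Y'|/2$ sites $y'$. Let $Z'$ consist of these sites, and let $Z=[T]$. □

Two disjoint sets of sites are *separated for* a pair of distinct colors $\{c,c'\}$ if no vertex takes both colors on each of the two sets. They are *separated* if this holds for all pairs of colors. These properties pass to subsets.

**Lemma 5.7.** *There is an integer $f=n^{o(1)}$ such that every $X'\subset X$ contains two separated sets of size $\lfloor|X'|/f\rfloor$.*

**Proof.** We treat the pairs of colors one at a time, starting from $f=2$ when no pair has been treated. Suppose $f$ works for some pairs, and let $\{c,c'\}$ be the next. Splitting recursively to depth $j=\lceil\log_2L\rceil$, we obtain sets $X_1,\dots,X_L\subset X'$ of size $m=\lfloor|X'|/f^j\rfloor$ that are pairwise separated for the earlier pairs.

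Apply Lemma 5.4(iv) to each choice of one site from every $X_l$. By averaging, there are $k<2r$ of these sets and a word that gives a minimal cover at a fraction at least $\rho=L^{-O(1)}$ of their product. Assume $m>1/\rho$. Then two of these covers differ in just one coordinate, so $k=r+1$.

Let $Y$ and $Y'$ be sets assigned the colors $c$ and $c'$. Fix the other coordinates so that the fraction of covers in $Y\times Y'$ is at least $\rho$, and let $U$ be the set that these fixed coordinates leave uncovered. Lemma 5.6 gives $Z\subset Y$ and $Z'\subset Y'$, of size at least $m/g$ with $g=L^{O(1)}$, such that every pair in $Z\times Z'$ completes a cover of size $r+1$.

If a vertex took both colors $c,c'$ on each of $Z$ and $Z'$, its multiplicities in two of these covers would differ by two. This contradicts Lemma 5.4(ii), so $Z$ and $Z'$ are separated for $\{c,c'\}$.

We may take $g$ to be an integer larger than $1/\rho$, which makes the case $m\le1/\rho$ trivial. Thus $f^jg$ works for the enlarged set of pairs. After $\binom r2$ steps we have $\log f=(\log L)^{O(1)}=o(\log n)$. □

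#### A homogeneous sequence of sites

A vertex is *steady* on a set of sites if it has one and the same color at all of them. Put $h=\binom r2+2$. Among $h$ pairwise separated sets, every vertex is steady on at least one. Indeed, it belongs to at most one of the sets, and each pair of colors accounts for at most one more.

Since $|X|\ge n^{1/2-o(1)}$, repeated use of Lemma 5.7 places distinct sites at the leaves of a complete binary tree of any constant depth, so that disjoint subtrees carry separated sets. Assign to each tuple of leaves $y_1,\dots,y_k$, read from left to right, the family
$$\big\{\{(l,c):w\in B_{y_l}^c\}:\ w\in V\big\}.$$
By (R), we may assume that this family depends only on the shape of the tuple, for all $k$ up to a large constant. The depth can still be any constant we need.

We call this property *homogeneity*. It means that the shape determines which subsets of $[k]\times[r]$ are covers, and which words occur as the colors of a vertex.

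Let $S_1,S_2,\dots$ be the left subtrees hanging from the rightmost path of the tree. We use only a bounded initial segment of them, each of depth at least two. A *comb* is a tuple with the shape obtained by choosing one leaf from each of several $S_l$. Subsequences of combs are combs, and each $S_l$ contains a comb of length three.

**Lemma 5.8.** *There is a word $\pi$ of length $r+1$ that covers at every comb of length $r+1$.*

**Proof.** We first show that no vertex has alternating colors $c,c',c,c',\dots$, with $c\ne c'$, on a comb of length $K=2h^2$. Suppose one does. By homogeneity, every word in $\{c,c'\}^k$, $k\le h^2$, then occurs on every comb of length $k$.

Choose two leaves $y_l,y_l'$, in this order, in each of $S_1,\dots,S_h$. The pairs $(y_l,c)$ and $(y'_l,e)$, for all $l$ and all $e\ne c$, form a cover, because every vertex is steady on some $\{y_l,y_l'\}$. Let $I$ be a minimal subcover. By homogeneity, $I$ remains a minimal cover when it is transferred to any other choice of two leaves in each of any $h$ of the subtrees.

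*Case 1: for some $l$, $I$ contains both $(y_l,c)$ and $(y_l',c')$.* Take a comb $x,x',x''$ in $S_l$, and a vertex $w$ with colors $c,c',c$ on it. Replace $(y_l,y'_l)$ in turn by $(x,x')$, $(x,x'')$ and $(x',x'')$. These two sites contribute $2$, $1$ and $0$, respectively, to the multiplicity of $w$, and the other contributions do not change. This contradicts Lemma 5.4(i), which allows only two values.

*Case 2: there is no such $l$.* Then for each $l$ there is $e_l\in\{c,c'\}$ that $I$ uses at neither $y_l$ nor $y_l'$. Choose two leaves in each of $S_1,\dots,S_{h^2}$, and divide these subtrees into $h$ consecutive groups of $h$. Some vertex $w$ has color $e_l$ at all the first leaves of group $l$, for every $l$. In each group, $w$ is steady on one of the chosen pairs of leaves. Transferring $I$ to these pairs leaves $w$ uncovered, a contradiction.

This proves the assertion about alternation. Now place the word $12\dots r$, repeated $Kr^2$ times, on a comb. An uncovered vertex is steady on none of the periods. It therefore takes two colors on every period except possibly one, and takes the same two colors on at least $K$ periods. This yields an alternation of length $K$. So the word covers.

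A minimal subcover is given by a word $\pi$. By homogeneity, $\pi$ gives a minimal cover at every comb of its length. By Lemma 5.4(iii), that length is $r+1$. □

#### The contradiction

**Proof of Theorem 5.2.** Fix a comb of sufficiently large constant length. All sites below belong to it. A *run* of a vertex is a set of $r+1$ sites, not necessarily consecutive, at which it has the same color. Any $r^2+2$ sites contain a run of a given vertex.

The word $\pi$ contains one color twice and every other color once. Wherever it is placed in the comb, all multiplicities are $1$ or $2$.

**(a)** *If $w$ has runs of color $c$ both before and after a site $y$, then $w\in B_y^c$.*

Suppose not. If $c$ occurs once in $\pi$, put that letter at $y$ and the other letters on the two runs. Then $w$ is uncovered. If $c$ occurs twice, choose $e\ne c$ with $w\in B_y^e$, put the letter $e$ at $y$, and put the other letters on the runs. Then $w$ has multiplicity three.

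**(b)** *No vertex has three successive runs with distinct colors $a,b,c$.*

Suppose $w$ does. We may cut $\pi$ into three consecutive parts, possibly empty, and put them on the three runs. Since $w$ is always covered, some $a$ precedes some $b$ in $\pi$, some $b$ precedes some $c$, and some $a$ precedes some $c$. Since the multiplicity is never three, $abc$ is not a subsequence of $\pi$. Hence $b$ is the repeated color, and these letters occur in the order $b,a,c,b$. Cutting this as $b\,|\,ac\,|\,b$ leaves $w$ uncovered, a contradiction.

Define a digraph $\Gamma$ on $[r]$ as follows. For $a\ne b$, the pair $(a,b)$ is an arc if some vertex has a run of color $a$ followed by a run of color $b$.

**(c)** *Every color $c$ has an entering arc and a leaving arc.*

Take two sites $y,y'$ near the middle of the comb, and a vertex $w$ in the symmetric difference of $B_y^c$ and $B_{y'}^c$. Since $r\ge3$, some core edge $A_j$ through $w$ has an index other than $(y,c)$ and $(y',c)$. This edge meets $B_y^c$ and $B_{y'}^c$ in one vertex each, and the two vertices are different.

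At any site outside $A_j$, the $r$ vertices of $A_j$ have distinct colors. By the pigeonhole principle, this assignment of colors is constant on some $r+1$ sites before both $y$ and $y'$. It is also constant on some $r+1$ sites after both. Let $p$ and $p'$ be the vertices of $A_j$ with color $c$ on the first and second of these sets. If $p=p'$, then (a) gives $p\in B_y^c\cap B_{y'}^c$, which is impossible. So $p$ gives an arc leaving $c$, and $p'$ gives an arc entering $c$.

**(d)** *A word of length $r+1$ that covers at a comb has the form $c\,\sigma\,c$, where $\sigma$ is an ordering of $[r]-\{c\}$ in which every arc of $\Gamma-c$ points forward.*

Let $(a,b)$ be an arc. By homogeneity, every word $a^ib^{\,r+1-i}$ occurs on the comb as the colors of a vertex. These vertices are covered, so some $a$ precedes some $b$ in the given word. By (c), the first letter and the last letter must therefore both be the repeated color, and (d) follows.

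Rename the colors so that $\pi=1,2,\dots,r,1$. Then every arc $(a,b)$ has $a<b$ or $b=1$.

Choose $2r$ sites, with at least $r^2+2$ other sites in each of the $2r+1$ intervals that they determine. Place on them the word
$$r,\,r-1,\dots,2,\,1,\quad 1,\,r,\,r-1,\dots,2 . \tag{5.2}$$
This word covers. To see it, take a vertex $w$ and choose a run of $w$ in each interval. By (a) and (b), the colors of these runs change at most once. So they are constant around all the sites of one half of (5.2). That half contains every color, so $w$ is covered by (a).

Each color appears twice in (5.2), so by Lemma 5.4(i) a minimal subcover has size $r+1$. By (d) it has the form $c\,\sigma\,c$. The two letters $1$ are adjacent in (5.2), so $c\ne1$, and
$$\sigma=c-1,\dots,2,\,1,\,r,\dots,c+1 .$$
Since $r\ge3$, there is a color $e\notin\{1,c\}$.

- If $e<c$, an arc $(a,e)$ has $a<e$, so $a$ comes after $e$ in $\sigma$.
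- If $e>c$, an arc $(e,b)$ has $b=1$ or $b>e$, so $b$ comes before $e$ in $\sigma$.

Such an arc exists by (c), and in both cases it contradicts (d). Hence Assumption 5.3 cannot hold. □

**Remark 5.9.** By Theorems 3.1 and 5.2, for each fixed $r\ge3$ there are infinitely many mni clutters with minimum edge size $r$, and their numbers of extra edges tend to infinity. Theorem 5.1 shows that extra edges cannot always be found. We do not know a characterization of the thin Lehman matrices that are cores, nor whether the condition in Theorem 4.2, imposed on both $A$ and $B$, is sufficient for them.
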